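# The Cost of the Logistic Link in Neural Network Propensity Scores with A Diverging Number of Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract:** Neural network estimators of treatment effects can be motivated by a bound on the Barron norm of the propensity score, yet the network is fitted to the logit of the score. In a fixed dimension this change of scale affects only constants. We determine its cost when the number $p$ of confounders diverges. The worst case is taken over covariate laws on the ball of radius $\sqrt p$ and over scores that have Barron norm at most $B$ and lie in $[c,1-c]$ on the support. Uniformly in $p$, approximating a transformed Barron function turns out to be equivalent to a problem about power series in one variable. For the logit and the reciprocal, a norm budget $M$ gives error $M^{-\kappa+o(1)}$, where $\kappa$ is an explicit ratio of elliptic integrals. If $B\ge5$ and $c\le1/10$, the Barron norm of the logit is $e^{\Theta(p)}$. In that case, sigmoidal or ReLU networks with $\sqrt n$ hidden units approximate the logit within $o(n^{-1/4})$ when $p$ is below one multiple of $\sqrt{\log n}$, and fail to do so above another. For inverse probability weighting, a logistic network with a Lipschitz activation and a fixed weight bound is inconsistent along some sequence of models whenever $p\to\infty$. A wide cosine network with budget $e^{Cp}$ restores efficiency for general convex losses up to a multiple of $\sqrt{\log n}$, under regularity conditions that include a Barron condition on the outcome side.

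**MSC2020 subject classifications:** Primary 62G08; secondary 41A25, 62G20, 42B35.

**Keywords and phrases:** Treatment effects, Propensity score, Artificial neural networks, Barron class, Harmonic measure.

## 1. Introduction

Unconfoundedness becomes more credible as more covariates are recorded, but the propensity score (PS) then becomes harder to estimate. Artificial neural networks (ANNs) are a natural tool for this task. A function whose Fourier transform has a bounded first moment is approximated by $r$ hidden units at the rate $r^{-1/2}$ in every dimension (Barron, 1993), and in fact slightly faster (Makovoz, 1996; Chen and White, 1999). The slight improvement leads to the $o(n^{-1/4})$ accuracy on which the usual proofs of semiparametric efficiency rest.

Chen, Liu, Ma, and Zhang (2020), henceforth CLMZ, use this idea to estimate average, quantile and other treatment effects (TEs) by inverse probability weighting (IPW), with up to order $\log n/\log\log n$ confounders. Three scales appear in their construction. The Barron condition is imposed on the score $\pi^*$, the network is fitted to $\operatorname{logit}\pi^*$, and the weights are $1/\pi^*$. For fixed $p$, overlap and the Wiener–Lévy theorem make these interchangeable. We ask whether they remain interchangeable as $p$ diverges, and what the change of scale costs if they do not.

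Several lines of work bear on this question. Barron (1993) noted that his class is preserved by power series with a large enough radius of convergence, but the logit and the reciprocal are singular at zero. Helson, Kahane, Katznelson, and Rudin (1959) showed that only analytic functions operate on Fourier algebras. Nikolski (1999) and Gröchenig and Klotz (2013) studied the norm of an inverse in a given algebra. Lee, Ge, Ma, Risteski, and Arora (2017) composed two functions of polynomial Barron norm to obtain one of exponential norm. There, and in the depth separations of Eldan and Shamir (2016) and Daniely (2017), the outer function is designed for the purpose and varies with the dimension. For Lipschitz outer functions, Safran, Eldan, and Shamir (2019) and Venturi, Jelassi, Ozuch, and Bruna (2022) give upper bounds that are exponential in a power of the inverse accuracy. We know of no sharp result for a fixed transformation applied to a Barron ball of fixed radius in growing dimension.

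This paper provides such results. First, we reduce the worst-case approximation problem over all dimensions to one about power series, for every continuous transformation and with the loss of only an absolute factor in the norm budget. This characterizes the transformations that preserve dimension-free Barron bounds, and it gives the exact exponent for the logit and the reciprocal. Second, for $B\ge5$ and $c\le1/10$, the Barron norm of the logit grows exponentially in $p$ and no faster. The growth cannot be avoided by changing the activation or by allowing large weights. With $\sqrt n$ units, it lowers the dimension up to which $o(n^{-1/4})$ approximation is available to order $\sqrt{\log n}$, while a linear output reaches order $\log n/\log\log n$. Third, we show that IPW with a fixed weight bound can be inconsistent, and we give conditions under which an enlarged sieve is efficient. All comparisons with CLMZ concern the assumptions of the cited preprint.

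Section 2 introduces the model. Section 3 treats approximation uniformly in the dimension, and Section 4 tracks the dimension. Section 5 turns to TE estimation, Section 6 covers other links and losses, and Section 7 concludes. The proofs are in the Supplementary Material.

## 2. Basic framework and notation

We observe $n$ independent copies of $(D,X,Y)$, where $D\in\{0,1\}$, $X\in\mathbb R^p$ and $Y=Y^*(D)$. The distribution may change with $n$.

**Assumption 1.** $Y^*(d)\perp D\mid X$ for $d=0,1$.

Let $\pi^*(x)=\mathbb P(D=1\mid X=x)$. For a convex loss $L$ with right derivative $L'$, the parameter of the treated arm and its IPW estimator are
$$
\beta^*=\arg\min_\beta \mathbb E L(Y^*(1)-\beta),\qquad
\hat\beta\in\arg\min_\beta\sum_{i=1}^n\frac{D_i}{\hat\pi(X_i)}L(Y_i-\beta).\tag{1}
$$
The control arm is handled symmetrically. We take $\hat\pi=\Lambda(\hat g)$, where $\Lambda(u)=1/(1+e^{-u})$ and $\hat g$ is an ANN
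$$
g(x)=\gamma_0+\sum_{j=1}^r\gamma_j\psi(a_j^\top x+a_{j0}).\tag{2}
$$

Let $|\cdot|$ be the Euclidean norm and $l(a)=\max\{1,|a|\}$. For $f(x)=\int e^{ia^\top x}d\sigma_f(a)$ on $\mathbb R^p$, put
$$
\|f\|_{\mathcal B}=\int l(a)\,d|\sigma_f|(a),\qquad \|f\|_{\mathcal A}=|\sigma_f|(\mathbb R^p).
$$
The first is the Barron norm used by CLMZ. For a function on a set $\mathcal X$, we write $\|\cdot\|_{\mathcal B(\mathcal X)}$ and $\|\cdot\|_{\mathcal A(\mathcal X)}$ for the infima over its extensions to $\mathbb R^p$. Taking real parts increases neither norm.

Fix $B\ge1$ and a nondegenerate compact interval $I\subset(-B,B)$. Let $\mathcal M_p$ be the set of pairs $(P,f)$ such that:

- $P$ is a probability measure whose support $\mathcal X$ lies in $\mathbb B_p=\{|x|\le\sqrt p\}$, a ball that contains $[-1,1]^p$;
- $f$ is real, $\|f\|_{\mathcal B}\le B$ and $f(\mathcal X)\subset I$.

Except in Theorem 1 and Section 6, $I=[c,1-c]$ with $0<c<1/2$.

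**Assumption 2.** If $P$ is the law of $X$, then $(P,\pi^*)\in\mathcal M_p$.

Thus overlap is required on the support of $X$. The letter $C$ denotes positive constants that may change from line to line and never depend on $p$, $r$ or $n$.

## 3. Artificial neural networks and transformed Barron functions

For a continuous $\phi:I\to\mathbb R$, define the worst-case error at norm budget $M$ by
$$
E(\phi,M)=\sup_{p\ge1}\ \sup_{(P,f)\in\mathcal M_p}\ \inf_{\|g\|_{\mathcal B}\le M}\|\phi\circ f-g\|_{L^2(P)}.
$$
For real power series $G(z)=\sum_kG_kz^k$ and $\nu\in\{0,1/2\}$, define
$$
\|G\|_\nu=\sum_{k\ge0}(k+1)^\nu|G_k|B^k,\qquad
e_\nu(\phi,M)=\inf_{\|G\|_\nu\le M}\ \max_I|\phi-G|.
$$
One way to approximate $\phi\circ f$ is by a power series in $f$. The first theorem says that, in the worst case, no other Barron function does better. Its proof is in Supplement A.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every continuous $\phi$ and every $M>0$,*
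$$
e_{1/2}(\phi,C_0M)\le E(\phi,M)\le e_{1/2}(\phi,M).
$$
*Moreover, $\sup_p\sup_{\mathcal M_p}\|\phi\circ f\|_{\mathcal B(\mathcal X)}<\infty$ if and only if $\phi$ agrees on $I$ with a power series $G$ satisfying $\|G\|_{1/2}<\infty$.*

The one-variable problem belongs to Walsh's (1938) theory of approximation by bounded analytic functions. For $I=[c,1-c]$, write $\bar c=1-c$ and
$$
q(z)=\{(c-z)(\bar c-z)(B^2-cz)(B^2-\bar cz)\}^{-1/2},\qquad
\kappa=\frac{\int_0^cq(z)\,dz}{\int_{-B}^0q(z)\,dz}.\tag{3}
$$
The next result is proved in Supplement B.

**Theorem 2.** *Let $\phi(z)=\operatorname{logit}z$ or $\phi(z)=1/z$. Then*
$$
E(\phi,M)=M^{-\kappa+o(1)}\qquad\text{as }M\to\infty.
$$
*The lower bound also holds when $P$ is confined to $[-1,1]^p$ and $g$ ranges over ANNs of any width, with a fixed Lipschitz activation, such that $|\gamma_0|+\sum_j|\gamma_j|(1+\sum_{k=0}^p|a_{jk}|)\le M$.*

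**Remark:**

1. The number $1/(1+\kappa)$ is the harmonic measure of the overlap interval in the disc $\{|z|<B\}$, seen from the singular point $0$.
2. For $B=2$ and $c=0.1$, we have $\kappa\approx0.41$. A score of norm $2$ may then need a budget of about $\epsilon^{-2.4}$ for accuracy $\epsilon$ on the logit scale. For fixed $c$, $\kappa$ is of order $1/\log B$ as $B\to\infty$.

## 4. Approximation with a diverging number of confounders

We now keep track of $p$. The following two theorems are proved in Supplements C–E.

**Theorem 3.**

1. *For all $(P,\pi^*)\in\mathcal M_p$, both $\|\operatorname{logit}\pi^*\|_{\mathcal B(\mathcal X)}$ and $\|1/\pi^*\|_{\mathcal B(\mathcal X)}$ are at most $e^{Cp}$.*
2. *If $B\ge5$ and $c\le1/10$, then $\sup_{\mathcal M_p}\|\operatorname{logit}\pi^*\|_{\mathcal B(\mathcal X)}\ge e^{p/C}$ for all large $p$.*

A large norm does not by itself rule out a small network with large weights. We therefore consider
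$$
R_\psi(r,p)=\sup_{(P,\pi^*)\in\mathcal M_p}\ \inf_g\|\operatorname{logit}\pi^*-g\|_{L^2(P)},
$$
where $g$ ranges over all networks (2) with $r$ units and unrestricted parameters. We call $\psi$ sigmoidal if it is bounded and Borel, with limits $0$ at $-\infty$ and $1$ at $+\infty$.

**Theorem 4.**

1. *If $\psi$ is sigmoidal or the ReLU, then*
$$
R_\psi(r,p)\le r^{-1/2}\exp\Big\{Cp-\frac{\log r}{2p+2}\Big\}.
$$
2. *Let $B\ge5$, $c\le1/10$ and $p_*=\min\{p,\log r\}$. There is an absolute constant $C$ such that, if $p_*\ge C$, every locally bounded Borel $\psi$ satisfies*
$$
R_\psi(r,p)\ge r^{-1/2}\exp\Big\{\frac{p_*}{C}-\frac{C\log r}{p_*}\Big\}.
$$

**Remark:**

1. Assumption 4 of CLMZ allows at most $\sqrt n$ units for large $n$. Take $r=\lfloor\sqrt n\rfloor$ under the conditions of both parts. Then $n^{1/4}R_\psi(r,p)\to0$ if $p$ is below a small multiple of $\sqrt{\log n}$, and $n^{1/4}R_\psi(r,p)\to\infty$ if $p$ is above a large multiple. For $p\ge\log r$, the exponent $1/2$ itself is lost. The lower bound applies to every training method.
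2. By (10) below, $\pi^*$ itself is approximated within $C\sqrt p\,r^{-1/2-1/(2p+2)}$. For the same $r$, this is $o(n^{-1/4})$ whenever $p\le a\log n/\log\log n$ with $a<1/2$. The reduction to $\sqrt{\log n}$ is therefore caused by the link.
3. Errors on the logit and probability scales are comparable when the fitted scores stay in a fixed compact subset of $(0,1)$. Without that restriction, the lower bound still applies to the weights. Indeed, for $\hat\pi=\Lambda(g)$ and $g^*=\operatorname{logit}\pi^*$,
$$
\Big|\frac1{\hat\pi}-\frac1{\pi^*}\Big|+\Big|\frac1{1-\hat\pi}-\frac1{1-\pi^*}\Big|=2|\sinh g-\sinh g^*|\ge2|g-g^*|.
$$

## 5. Large sample properties of inverse probability weighting

The sieve of CLMZ consists of the networks (2) with
$$
\sum_{j\ge1}|\gamma_j|\le M,\qquad \max_j\sum_{k=0}^p|a_{jk}|\le M,\tag{4}
$$
for a fixed constant $M$. No such constant suffices, however slowly $p$ diverges. The proof is in Supplement F.

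**Theorem 5.** *Let $L(v)=v^2$, let $\psi$ be Lipschitz, fix $M$, and let $p\to\infty$. Let $\hat g$ be any network satisfying (4), of any width, computed from $\{D_i,X_i\}_{i=1}^n$. There are $\delta>0$ and a sequence of models satisfying Assumptions 1–2, with $X\in[-1,1]^p$, binary outcomes and $\|\mathbb E[Y^*(1)\mid X=\cdot\,]\|_{\mathcal B}\le1$, such that*
$$
\liminf_{n\to\infty}\mathbb P(|\hat\beta-\beta^*|>\delta)>0.
$$

On the support of $X$, the score used in the proof is an average of functions $B\cos(13x_j)$. It is thus a uniform limit of ReLU networks satisfying (4) with a fixed $M$. Consistency in Theorem 4 of CLMZ needs a weight bound that grows with $p$, even for such scores.

Theorem 3 suggests how fast the bound should grow. Let $\hat g$ maximize the Bernoulli log-likelihood of $\Lambda(g)$ over
$$
\mathcal C_n=\Big\{g:\ \|g\|_{\mathcal B}\le e^{C_1p},\ \max_i|g(X_i)|\le1+\log(1/c)\Big\}.\tag{5}
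$$
The vectors $(\cos(a^\top X_i+b)/l(a))_{i\le n}$ form, together with $0$, a compact set. By Carathéodory's theorem, a maximizer therefore exists among cosine networks with at most $n+1$ units. Put $\mathcal E_t(X)=\mathbb E[L'(Y^*(1)-\beta^*-t)\mid X]$.

**Assumption 3.** $\|\mathcal E_0\|_{\mathcal B}\le B$. Uniformly in $n$ and for $|t|\le1/C$, we have $|L'(Y^*(1)-\beta^*-t)|\le C$ and $|\mathcal E_t-\mathcal E_0|\le C|t|$ almost surely, and $\mathbb E\mathcal E_t(X)=-Ht+o(|t|)$ with $H\ge1/C$.

**Theorem 6.** *Suppose Assumptions 1–3 hold, $C_1$ is a sufficiently large constant, and $p^2\le(\log n)/(20C_1)$. Then the estimator defined by (1) and (5) satisfies*
$$
\sqrt n(\hat\beta-\beta^*)=\frac{1}{H\sqrt n}\sum_{i=1}^nS_i+o_P(1),
$$
*where*
$$
S_i=\frac{D_i}{\pi^*(X_i)}\{L'(Y_i-\beta^*)-\mathcal E_0(X_i)\}+\mathcal E_0(X_i).
$$

Here $S_i/H$ is the efficient influence function of the nonparametric model (Hahn, 1998; Ai, Linton, Motegi, and Zhang, 2021). The proof, in Supplement G, follows the score-equation arguments of Shen (1997) and Hirano, Imbens, and Ridder (2003). Its new input is Theorem 3.

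## 6. Related extensions

### 6.1. Other links

Suppose $\phi$ is real analytic on $(0,1)$ and unbounded near $0$, as the probit and complementary log-log transforms are. A power series with $\|G\|_{1/2}<\infty$ that agrees with $\phi$ on $[c,1-c]$ would agree with it on $(0,1)$, which is impossible. By Theorem 1, no such link preserves a dimension-free Barron bound.

One may instead impose the Barron bound on the logit. The weights $1+e^{\pm g}$ then have dimension-free norms, because the exponential is entire. The score $\Lambda(g)$ has a dimension-free norm in the worst case exactly when $B<\pi=3.14\ldots$, because the poles of $\Lambda$ nearest to zero are $\pm i\pi$.

### 6.2. General losses

Suppose $Y^*(1)=f(X)+\varepsilon$ with independent noise, and fix $\beta$. Then $\mathbb E[L'(Y^*(1)-\beta)\mid X]=\phi(f(X))$, where $\phi(z)=\mathbb EL'(z+\varepsilon-\beta)$. Theorem 1 decides whether this nuisance function inherits a dimension-free bound from $f$. For the squared loss it does. For the check loss, $\phi(z)=\tau-F_\varepsilon(\beta-z)$. The bound is then inherited under Gaussian noise, but not under Laplace noise when $\beta$ is interior to $I$.

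## 7. Conclusions

With many confounders, the scale on which a Barron condition is imposed matters. Passing from the probability scale to the logit scale has an exact polynomial cost uniformly in $p$. For $B\ge5$ and $c\le1/10$, it also creates an approximation threshold at $p\asymp\sqrt{\log n}$ for networks with $\sqrt n$ units.

Our negative results concern networks with one hidden layer, and they are not minimax bounds over all TE estimators. We have not shown that the wide sieve (5) loses efficiency beyond the range of Theorem 6. The constant in the threshold and the exact exponent in the width also remain open.

## Supplementary Material

Since $l(a+b)\le l(a)+l(b)$, we have
$$
\|uv\|_{\mathcal A}\le\|u\|_{\mathcal A}\|v\|_{\mathcal A},\qquad
\|uv\|_{\mathcal B}\le\|u\|_{\mathcal B}\|v\|_{\mathcal A}+\|u\|_{\mathcal A}\|v\|_{\mathcal B}.\tag{6}
$$

### A. Proof of Theorem 1

*Upper bound.* For real $f$ the measure $|\sigma_f|$ is symmetric. The average of $l(\pm a_1\pm\dots\pm a_k)$ over all signs is at most $(1+\sum_j|a_j|^2)^{1/2}\le\sqrt{k+1}\prod_jl(a_j)$. Integrating against $|\sigma_f|^{\otimes k}$ gives
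$$
\|f^k\|_{\mathcal B}\le\sqrt{k+1}\,B^k.\tag{7}
$$
Hence $\|G\circ f\|_{\mathcal B}\le\|G\|_{1/2}$, and the upper bound follows.

For the lower bound, we let the covariates be noisy measurements of one latent variable. The construction is in the spirit of Riesz products.

**Lemma 7.** *Let $p\ge169m$. There are a real $f_m$ with $\|f_m\|_{\mathcal B}\le B$ and laws $Q_z$ on $[-1,1]^p$, $-B<z<B$, with the following properties.*

1. *$\int(f_m-z)^2dQ_z\le B^2/m$.*
2. *For every real $g$ with $\|g\|_{\mathcal A}<\infty$, the function $G(z)=\int g\,dQ_z$ is a power series with $\|G\|_0\le\|g\|_{\mathcal A}$ and $\|G\|_{1/2}\le C_0\|g\|_{\mathcal B}$.*

*Proof.* Let $h$ be the density of a sum of four independent uniform variables on $[-\pi,\pi]$. Its characteristic function is $\varphi(b)=(\sin\pi b/\pi b)^4$. For real $b$,
$$
\sum_{k\in\mathbb Z}\varphi(b-k)\le1,\qquad \sum_{k\in\mathbb Z}|k|\varphi(b-k)\le Cb^2.\tag{8}
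$$
The first inequality follows from $\sum_k\varphi(b-k)^{1/2}=1$. For the second, if $|b|\le1/2$, use $\varphi(b-k)\le b^4/(|k|-1/2)^4$ for $k\ne0$. If $|b|>1/2$, use $|k|\le|b|+|b-k|$ and $|u|\varphi(u)\le\varphi(u)^{1/2}$, which bound the sum by $|b|+1$.

Put $w=z/B$. The Poisson kernel $\sum_kw^{|k|}e^{ikt}$ is positive, and its product with $h(t)$ has Fourier transform $\sum_kw^{|k|}\varphi(b-k)$. This equals $1$ at $b=0$ and $w$ at $b=\pm1$. The product is therefore a probability density on $[-4\pi,4\pi]$ under which $\cos t$ has mean $w$. Let $T=(T_1,\dots,T_m)$ have independent coordinates with this density.

Let $J:\mathbb R^m\to\mathbb R^p$ repeat each coordinate 169 times, divide by 13, and pad with zeros. This map is an isometry, and $JT\in[-1,1]^p$. Let $Q_z$ be the law of $JT$, and set
$$
f_m(x)=\frac Bm\sum_{j=1}^m\cos\big((J^\top x)_j\big).
$$
Its frequencies have unit length, so $\|f_m\|_{\mathcal B}\le B$. Part 1 follows from independence.

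For $b=J^\top a$,
$$
\int e^{ia^\top x}dQ_z=\sum_{k\in\mathbb Z^m}v_k\,(z/B)^{|k|_1},\qquad v_k=\prod_j\varphi(b_j-k_j)\ge0.
$$
By (8), $\sum v_k\le1$ and $\sum v_k|k|_1\le C|b|^2\le C|a|^2$. The Cauchy–Schwarz inequality gives $\sum v_k\sqrt{1+|k|_1}\le C_0l(a)$. Integrating against $\sigma_g$ proves part 2. ∎

Let $\lambda$ be a probability measure supported on a compact subset of the interior of $I$. Draw $Z\sim\lambda$ and $X\mid Z\sim Q_Z$, and let $P_{m,\lambda}$ be the law of $X$ given $f_m(X)\in I$. Then $(P_{m,\lambda},f_m)\in\mathcal M_p$. By part 1, the conditioning event has probability tending to one as $m\to\infty$.

*Lower bound.* The set $\mathcal K=\{G:\|G\|_{1/2}\le C_0M\}$ is convex, and it is compact in $C(I)$ because $I\subset(-B,B)$. Let $e=e_{1/2}(\phi,C_0M)$, which we may assume positive. By the Hahn–Banach theorem, some signed measure $\tau$ of total variation one satisfies $\int(\phi-G)\,d\tau\ge e$ for all $G\in\mathcal K$.

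Fix $\delta>0$ and contract $|\tau|$ slightly towards the midpoint of $I$. By equicontinuity, this gives a measure $\lambda$ as above with $\int|\phi-G|\,d\lambda\ge e-\delta$ for all $G\in\mathcal K$. Since $|g|\le M$ when $\|g\|_{\mathcal B}\le M$, Lemma 7 gives, uniformly over such $g$,
$$
\|\phi\circ f_m-g\|_{L^1(P_{m,\lambda})}\ge\mathbb E|\phi(Z)-g(X)|-o(1)\ge\int|\phi-G|\,d\lambda-o(1)\ge e-\delta-o(1).
$$
Let $m\to\infty$ and then $\delta\to0$.

If the norms of $\phi\circ f$ are uniformly bounded, then $e_{1/2}(\phi,C_0M)=0$ for some $M$, and compactness gives $\phi\in\mathcal K$. The converse follows from (7). ∎

The same argument gives the lower bound $e_0(\phi,M)$ for approximants with $\|g\|_{\mathcal A([-1,1]^p)}\le M$.

### B. Proof of Theorem 2

*Harmonic measure.* Let $\Omega=\{|z|<B\}\setminus I$. The function $q$ in (3) has a holomorphic branch on $\{|z|<B^2/\bar c\}\setminus I$ that is positive to the left of $c$. The form $q\,dz$ is imaginary along both edges of $I$. It is also imaginary along $|z|=B$, where $q^{-2}=z^2|z-c|^2|z-\bar c|^2$.

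Hence $u(z)=\operatorname{Re}\int_z^cq$ is single valued and harmonic. It vanishes on $I$ and equals $V=\int_{-B}^cq$ on the circle. Put $u_0=u(0)$. The harmonic measure of $I$ at $0$ is $\omega=1-u_0/V$, and
$$
\kappa=u_0/(V-u_0)=(1-\omega)/\omega.
$$

Along the real axis, $u$ increases away from $I$. Also $u(1)\ge u_0$, because $|q(1-z)|\ge q(z)$ for $0<z<c$. Thus the part of the disc where $u<u_0$ avoids $(-\infty,0]\cup[1,\infty)$, and $\phi$ is holomorphic there.

*Upper bound.* Let $U$ map $\Omega$ conformally onto an annulus, with $|U|=e^{\theta u}$ for some $\theta>0$. It extends holomorphically across $|z|=B$. On $\{0<u<u_0\}$ there is a Laurent expansion $\phi=\sum_{j\in\mathbb Z}c_jU^j$. For small $\delta>0$ and $j\ge0$, we have $|c_j|\le C_\delta e^{-\theta j(u_0-\delta)}$.

The sum $\phi_N=\sum_{j\le N}c_jU^j$ converges wherever $u>0$. Choose $B_\delta>B$ so that $0<u\le V+\delta$ on $B\le|z|\le B_\delta$, and define
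$$
G(z)=\frac1{2\pi i}\oint_{|\zeta|=B_\delta}\frac{\phi_N(\zeta)}{\zeta-z}\,d\zeta.
$$
Cauchy's estimates give $\|G\|_{1/2}\le C_\delta e^{\theta N(V-u_0+2\delta)}$. For $z\in I$, move the contour to the curve $\{u=\delta\}$ and subtract Cauchy's formula for $\phi(z)$. This gives
$$
\max_I|\phi-G|\le C_\delta e^{-\theta N(u_0-2\delta)}.
$$
Take real parts of the coefficients and choose $N$ as large as the budget allows. Since $\delta$ is arbitrary, $e_{1/2}(\phi,M)\le M^{-\kappa+o(1)}$.

*Lower bound.* Suppose $\|G\|_0\le M$ with $M\ge1$, and $\max_I|\phi-G|\le\epsilon\le1$.

For $\phi=1/z$, put $\Psi=zG-1$. Then $|\Psi|\le\epsilon$ on $I$, $|\Psi|\le2BM$ on the disc, and $\Psi(0)=-1$. Subharmonicity of $\log|\Psi|$ (the two-constants theorem) gives $1\le\epsilon^\omega(2BM)^{1-\omega}$. Thus $\epsilon\ge(2BM)^{-\kappa}$.

For the logit, put $\Psi=z(1-z)G'-1$. On a fixed disc containing $I$, the function $G-\phi$ is holomorphic and bounded by $CM$. The two-constants theorem bounds it by $\epsilon^{1-\delta}(CM)^\delta$ on a neighbourhood of $I$ that depends on $\delta$ but not on $G$. By Cauchy's estimate,
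$$
|\Psi|\le C_\delta\,\epsilon^{1-\delta}M^\delta\ \text{ on }I,\qquad |\Psi|\le C_\delta M\ \text{ on }|z|\le B-\delta.
$$
Again $\Psi(0)=-1$. Apply the two-constants theorem in the disc of radius $B-\delta$, whose harmonic measure tends to $\omega$ as $\delta\to0$. We obtain $\epsilon\ge M^{-\kappa-o(1)}$.

Thus $e_{1/2}(\phi,M)\ge e_0(\phi,M)\ge M^{-\kappa-o(1)}$, and Theorem 1 gives the first assertion.

*Lipschitz activations.* For $T\ge1$, extend $\psi|_{[-T,T]}$ to a function $v$ supported on $[-2T,2T]$ with $|v|\le CT$ and $|v'|\le C$. Carlson's inequality gives $\|\hat v\|_1\le C(\|v\|_2\|v'\|_2)^{1/2}\le CT$. Therefore every network (2) satisfies
$$
\|g\|_{\mathcal A([-1,1]^p)}\le|\gamma_0|+C\sum_j|\gamma_j|\Big(1+\sum_{k=0}^p|a_{jk}|\Big).\tag{9}
$$
The last sentence of Supplement A completes the proof. ∎

### C. Proof of Theorem 3, part 1

**Lemma 8.** *If $f$ is real and $\|f\|_{\mathcal B}\le B$, then for all real $t$,*
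$$
\|e^{itf}\|_{\mathcal B(\mathbb B_p)}\le C^p(1+|t|/p)^{p+2}.
$$

*Proof.* Put $s=1+|t|/p$ and write $f=f_0+f_1$, where $f_0$ carries the frequencies $|a|\le s$. Then $\|f_1\|_{\mathcal A}\le B/s$. By (6) and the exponential series,
$$
\|e^{itf_1}\|_{\mathcal B}\le1+|t|Be^{|t|B/s}\le C^ps.
$$

The function $f_0$ is entire and real on $\mathbb R^p$, and
$$
|f_0(x+iy)-f_0(x)|\le\Gamma(y):=\int_{|a|\le s}(e^{|a^\top y|}-1)\,d|\sigma_f|(a).
$$
The function $\Gamma$ is even and convex. Let $W$ be standard normal in $\mathbb R^p$. The inequality $e^{\alpha v}-1\le\alpha(e^v-1)$, with $\alpha=|a|/s\le1$, gives $\mathbb E\Gamma(W/s)\le2B/s$. It also gives $\Gamma(y)\le2B/s$ for $|y|\le1/s$. Consider the symmetric convex body
$$
K=\{y:\Gamma(y)\le8B/s,\ |y|\le2\sqrt p/s\}.
$$
It contains the ball of radius $1/s$. By Markov's inequality, $\mathbb P(W/s\in K)\ge1/2$. The density of $W/s$ is at most $(s/\sqrt{2\pi})^p$, so $\operatorname{vol}K\ge s^{-p}$.

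Let $F(x)=e^{itf_0(x)-|x|^2/2}$. For $y\in K$, its entire extension satisfies $|F(x+iy)|\le e^{(8B+2)p-|x|^2/2}$. Shifting the contour in the Fourier integral gives
$$
|\hat F(\xi)|\le C^pe^{-h_K(\xi)},\qquad h_K(\xi):=\max_{y\in K}\xi^\top y\ge|\xi|/s.
$$
Let $K^\circ=\{h_K\le1\}$ be the polar body. Then
$$
\|F\|_{\mathcal B}\le C^p\int(1+sh_K)e^{-h_K}=C^p(1+sp)\,p!\operatorname{vol}K^\circ.
$$
The Blaschke–Santaló inequality states that $\operatorname{vol}K\operatorname{vol}K^\circ$ is at most the squared volume of the unit ball. That square is at most $(2\pi)^p/p!$. Hence $\|F\|_{\mathcal B}\le C^ps^{p+1}$.

It remains to remove the Gaussian factor. Fix a Schwartz function $\chi$ with $\chi(v)=e^{-v}$ for $v\ge0$. With $T=\sqrt p\,|W|$, we have on $\mathbb B_p$
$$
e^{|x|^2/2}=\mathbb Ee^{W^\top x}=\mathbb E[e^T\chi(T-W^\top x)].
$$
The right side has Barron norm at most $C\,\mathbb E[e^T(1+|W|)]\le C^p$, since $T\le p+|W|^2/4$. Multiply the three factors and use (6). ∎

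Let $\phi$ be the logit or the reciprocal, and let $N=p+4$. Convolve the indicator of $[c/2,1-c/2]$ with $N$ uniform densities on $[-c/(4N),c/(4N)]$. The resulting Ehrenpreis cutoff $\chi_N$ equals one on $I$, is supported on $[c/4,1-c/4]$, and has $|\chi_N^{(j)}|\le(4N/c)^j$ for $j\le N$.

Since $\phi$ is analytic near that support, Leibniz's rule gives $|(\chi_N\phi)^{(N)}|\le(CN)^N$. The Fourier series of $\chi_N\phi$ on $[0,1]$ thus gives, for $z\in I$,
$$
\phi(z)=\sum_{t\in2\pi\mathbb Z}c_te^{itz},\qquad |c_t|\le C^N(1+|t|/N)^{-N}.
$$
By Lemma 8 and $N\le5p$,
$$
\|\phi\circ\pi^*\|_{\mathcal B(\mathcal X)}\le C^p\sum_{t\in2\pi\mathbb Z}(1+|t|/N)^{-2}\le e^{Cp}.\qquad∎
$$

### D. Proof of Theorem 4, part 1

We repeat the argument of Barron (1993) and Makovoz (1996) to display the dependence on $p$. On $\mathbb B_p$,
$$
\cos(a^\top x+b)=\cos(b-\sqrt p|a|)-\int_{-\sqrt p|a|}^{\sqrt p|a|}\sin(v+b)1\{a^\top x>v\}\,dv.
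$$
Thus a real $g$ is a signed mixture of half-space indicators, with total mass at most $3\sqrt p\,\|g\|_{\mathcal B}$.

Haussler (1995) bounds the $L^1(P)$ packing number at scale $\epsilon$ of a class of VC dimension $d$ by $e(d+1)(2e/\epsilon)^d$. Take $d=p+1$. For every $P$ and $k\ge1$, the half-space indicators then have an $L^2(P)$ net with at most $k$ elements and radius $Ck^{-1/(2p+2)}$.

Replace each indicator by its nearest net element, and approximate the mixture of the differences by $k$ independent draws. This uses at most $3k$ indicators. The root mean square error is at most the mass times the radius times $k^{-1/2}$. Each indicator is a bounded pointwise limit of single sigmoidal units, or of differences of two ReLU units. Taking $k=\lfloor r/6\rfloor$, and the zero network if $r<6$, gives
$$
\inf_{g_r}\|g-g_r\|_{L^2(P)}\le C\sqrt p\,\|g\|_{\mathcal B}\,r^{-1/2-1/(2p+2)},\tag{10}
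$$
where $g_r$ ranges over networks with $r$ units. Now apply part 1 of Theorem 3. ∎

### E. Proofs of Theorem 4, part 2, and Theorem 3, part 2

Products of spheres and their harmonic expansions were used for lower bounds by Daniely (2017). A matrix test under which every ridge function has rank at most one appears in arXiv:2612.41251. Our task is to construct a score of bounded Barron norm whose logit is hard for such a test.

Let $m=\lfloor p_*/4\rfloor$, which we may assume large and at least 50. Let $U,V,U',V'$ be independent and uniform on the unit sphere of $\mathbb R^m$. Set
$$
X=\sqrt m\,(U,V,U',V',0)\in\mathbb B_p,\qquad S=U^\top V,\qquad S'=U'^\top V'.
$$

Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$. Its dimension is $d_j=\binom{j+m-2}{m-2}+\binom{j+m-3}{m-2}$, and $d_j\le md_{j-1}$. Let $P_j$ be the Gegenbauer polynomial normalized by $P_j(1)=1$, so that $d_jP_j(u^\top v)$ is the projection kernel of $\mathcal H_j$. Write $[\Phi]_j=d_j\mathbb E[\Phi(S)P_j(S)]$ for the coefficient of $P_j$ in $\Phi$. If $\Phi$ is a power series in $s$ with nonnegative summable coefficients, then
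$$
0\le[\Phi]_j\le\Phi(1)\tag{11}
$$
(Schoenberg, 1942).

*Step 1: the score.* Let $\ell\ge1$ be an integer to be chosen. Put $\rho=\ell/(\ell+m-2)$, $b=2\rho/(1-\rho)^2$ and $\eta=1/\{40(\ell+m)\}$. Define
$$
F(s)=\frac{1+2s^2}{8-2s^2},\qquad h(s)=\{1+b(1-s)\}^{-m/2},\qquad \pi^*=F(S)-\eta h(S').
$$
Since $F\in[1/8,1/2]$ and $h\in[0,1]$, we have $\pi^*\in[1/10,1/2]$.

For standard normal $W\in\mathbb R^m$ and $\gamma\ge0$, we have $e^{\gamma(S-1)}=\mathbb E_W\exp\{i\sqrt\gamma\,W^\top(U-V)\}$. As a function of $X$, the right side has frequency $\sqrt{\gamma/m}\,(W,-W)$, so its Barron norm is at most $\sqrt{1+2\gamma}$. Averaging over a standard exponential $\gamma$ shows that $1/(2-S)$ has norm at most $\sqrt3$. The same holds for $1/(2+S)$. Averaging over $\gamma/b\sim\mathrm{Gamma}(m/2,1)$ shows that $h(S')$ has norm at most $\sqrt{1+bm}\le\ell+m$. Finally,
$$
F(s)=\frac98\Big(\frac1{2-s}+\frac1{2+s}\Big)-1.
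$$
With these extensions, $\|\pi^*\|_{\mathcal B}\le1+\frac94\sqrt3+\frac1{40}<5$. The model therefore belongs to $\mathcal M_p$.

The Poisson kernel expansion gives
$$
h=\frac{(1-\rho)^{m-1}}{1+\rho}\sum_j\rho^jd_jP_j.
$$
The number $\binom{\ell+m-2}{\ell}\rho^\ell(1-\rho)^{m-2}$ is the modal probability of a binomial law, so it is at least $1/(\ell+m-1)$. Hence
$$
[h]_\ell\ge\frac{1-\rho}{2(\ell+m-1)}\ge(\ell+m)^{-2}.\tag{12}
$$

*Step 2: an exponentially large coefficient.* Let $k$ be the largest even integer not exceeding $m/20$, and let $\lambda=m/2-1$. In standard notation, $d_{2k}P_{2k}=\frac{2k+\lambda}{\lambda}C_{2k}^{\lambda}$. By Gegenbauer's connection formula (Olver et al., 2010, §18.18), the constant term of $C^\lambda_{2k}$ in the basis $\{C_i^{\lambda+j}\}_i$ is
$$
\frac{(\lambda)_k(-j)_k}{k!\,(\lambda+j+1)_k},
$$
where $(\cdot)_k$ is the rising factorial. The density of $S$ is proportional to $(1-s^2)^{\lambda-1/2}$, and $k$ is even. Therefore, for every integer $j\ge0$,
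$$
[(1-s^2)^j]_{2k}=\frac{2k+\lambda}{\lambda}\binom jk\frac{(\lambda)_k}{(\lambda+j+1)_k}\,\mathbb E(1-S^2)^j\ge0.\tag{13}
$$
For $j=2k$, we have $(2k+1)/\lambda\le1/4$ and $\mathbb E(1-S^2)^{2k}\ge1-2k/m\ge0.9$. So (13) is then at least $0.9\,(16/5)^k/(2k+1)$.

Direct calculation gives
$$
\frac1F=2+3\sum_{j\ge1}\Big(\frac23\Big)^j(1-s^2)^j,\qquad
\frac1{1-F}=\frac12+\frac{9/2}{7-4s^2}.\tag{14}
$$
Keeping only the term $j=2k$ yields
$$
A:=[1/F]_{2k}\ge1.4^k/(k+1).
$$
In particular, $A\ge2$ for large $m$. By (11), (13) and (14), for every $j\ge1$,
$$
[F^{-j}]_{2k}\ge2^{j-1}A,\qquad 0\le[(1-F)^{-j}]_{2k}\le2^j,\qquad [h^j]_\ell\ge0.
$$
Now use the uniformly convergent expansion
$$
\operatorname{logit}F(S)-\operatorname{logit}\pi^*=\sum_{j\ge1}\frac{\eta^jh(S')^j}{j}\Big\{F(S)^{-j}+(-1)^{j+1}(1-F(S))^{-j}\Big\}.
$$
Every term has a nonnegative coefficient on $P_{2k}(S)P_\ell(S')$, and $\operatorname{logit}F(S)$ has coefficient zero because $\ell\ge1$. Let $\alpha$ be the corresponding coefficient of $\operatorname{logit}\pi^*$. The term $j=1$ and (12) give
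$$
|\alpha|\ge\eta[h]_\ell A\ge\frac{1.4^k}{40(k+1)(\ell+m)^3}.\tag{15}
$$

*Step 3: rank.* Project $L^2(P)$ orthogonally onto $\mathcal H_{2k}\otimes\mathcal H_{2k}\otimes\mathcal H_\ell\otimes\mathcal H_\ell$, in the variables $(U,V,U',V')$. Regard the image as a matrix with rows indexed by functions of $(U,U')$ and columns by functions of $(V,V')$. It has order $N=d_{2k}d_\ell$, and the $L^2$ norm is the Frobenius norm. The image of $\operatorname{logit}\pi^*$ is $\alpha/N$ times the identity.

A hidden unit depends on each of the four variables through one linear form. It is therefore invariant under separate rotations that fix these forms, and so is its projection. In each harmonic space, the invariant functions form a space of dimension at most one. The projection of the unit is thus a product of four functions, and its matrix has rank at most one. The intercept projects to zero.

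A network $g$ with $r$ units therefore has a matrix of rank at most $r$. If $N\ge2r$, the Eckart–Young theorem gives
$$
\|\operatorname{logit}\pi^*-g\|^2_{L^2(P)}\ge\frac{\alpha^2(N-r)}{N^2}\ge\frac{\alpha^2}{2N}.\tag{16}
$$

*Step 4: the degree.* Let $\ell$ be minimal with $d_{2k}d_\ell\ge2r$. Since $d_{2k}\le2^{2k+m}\le r$, we have $\ell\ge1$ and $N\le2mr$. Moreover,
$$
\Big(\frac{\ell+m-3}{m-2}\Big)^{m-2}\le d_{\ell-1}\le2r,
$$
so $\ell+m\le Cm\,r^{1/(m-2)}$. By (15) and (16),
$$
\sqrt r\,R_\psi(r,p)\ge C^{-1}\,1.4^{m/20}\,m^{-9/2}\,r^{-3/(m-2)}.
$$
This proves part 2 of Theorem 4.

Finally, sampling $r$ frequencies independently approximates any real $g$ by $r$ cosine units within $\|g\|_{\mathcal A}/\sqrt r$ in $L^2(P)$. Taking $\psi=\cos$ and $r=\lceil e^p\rceil$ in the bound just proved gives part 2 of Theorem 3. ∎

### F. Proof of Theorem 5

Take $m=\min\{\lfloor p/169\rfloor,n\}$. Let $\lambda$ be uniform on a nondegenerate compact interval $I'$ inside the interior of $I$. Use $P=P_{m,\lambda}$ and $\pi^*=f_m$ from Supplement A. Set $Y^*(0)=0$. Given $X$, let $Y^*(1)$ be independent of $D$ and Bernoulli with mean
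$$
\mu_k=\frac12+\frac{(\pi^*/B)^k}{2\sqrt{k+1}},
$$
where $k$ will be chosen below. By (7), $\|\mu_k\|_{\mathcal B}\le1$.

The weight $1/\hat\pi$ is proportional to $w=\alpha+(1-\alpha)e^{-g}$, where $\alpha\in(0,1)$ and $g$ is the fitted network without its intercept. By (4), (6) and (9), there is a constant $K$ such that $K^{-1}\le w\le K$ on the cube and $\|w\|_{\mathcal A([-1,1]^p)}\le K$.

Only $169m$ coordinates of $X$ are nonzero. By contraction and the usual bound for linear forms with bounded $\ell_1$ norm, the classes $\{Dw\}$ and $\{DYw\}$ have Rademacher complexity $O(\sqrt{\log(2m)/n})=o(1)$. With $t=\int\pi^*w\,dP\in[c/K,K]$, it follows that
$$
\hat\beta-\beta^*=\int\mu_k\Big(\frac{\pi^*w}{t}-1\Big)dP+o_P(1).
$$
The constant $1/2$ in $\mu_k$ contributes nothing. Put $G(z)=\int w\,dQ_z$, so that $\|G\|_0\le K$. For each fixed $k$, Lemma 7 gives
$$
\hat\beta-\beta^*=\frac1{2B^k\sqrt{k+1}}\int z^k\Big(\frac{zG(z)}t-1\Big)d\lambda(z)+o_P(1).\tag{17}
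$$

The functions $zG(z)/t-1$, with $\|G\|_0\le K$ and $t\in[c/K,K]$, form a compact subset of $C(I')$. None vanishes identically on $I'$, because each is analytic in $|z|<B$ and equals $-1$ at zero. Each therefore has a nonzero moment under $\lambda$. By compactness, there are $k_0$ and $\delta_0>0$ such that each has a moment of some order $k\le k_0$ exceeding $\delta_0$ in absolute value.

These $k_0+1$ events cover the sample space. They depend only on $\{D_i,X_i\}$, whose law does not involve the outcome model. For each $n$, choose $k\le k_0$ whose event has probability at least $1/(k_0+1)$, and apply (17). ∎

### G. Proof of Theorem 6

Write $\mathbb P_n$ for the sample average and $\|\cdot\|_n$ for the empirical $L^2$ norm. Put $g^*=\operatorname{logit}\pi^*$, $h=\mathcal E_0/\pi^*$, $\xi=D-\pi^*$ and $\hat v=\hat g-g^*$. We identify functions with their values at the sample points. By Theorem 3 and (6), the convex set $\mathcal C_n$ contains $g^*$ and $g^*\pm(c/B)h$ when $C_1$ is large.

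*Step 1: local complexity.* Condition on the covariates. Take the net of Supplement D for the empirical measure, with $k=\lfloor n^{1/4}\rfloor$, and let $\Pi$ be the orthogonal projection onto its span. Decompose each $v\in\mathcal C_n-g^*$ as $\Pi v+(v-\Pi v)$.

The second part is a signed mixture, of mass at most $6\sqrt p\,e^{C_1p}$, of residuals of half-space indicators. There are at most $(n+1)^{p+1}$ such residuals, each of norm at most $Cn^{-1/(8p+8)}$. For Rademacher signs $\varepsilon_i$, the Cauchy–Schwarz and sub-Gaussian maximal inequalities give
$$
\mathbb E_\varepsilon\sup_{v\in\mathcal C_n-g^*,\ \|v\|_n\le\delta}|\mathbb P_n\varepsilon v|\le\delta n^{-3/8}+\rho_n,
$$
where
$$
\rho_n=Cp\,e^{C_1p}\,n^{-1/(8p+8)}\sqrt{(\log n)/n}.
$$
The condition on $p$ implies $C_1p-(\log n)/(8p+8)\le-(\log n)/(80p)$, so $\rho_n=o(n^{-1/2})$.

Choose $\delta_n$ with $n^{-3/4}+\rho_n=o(\delta_n^2)$ and $\delta_n^2=o(n^{-1/2})$. By symmetrization and contraction,
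$$
\sup_{v\in\mathcal C_n-g^*,\ \|v\|_n\le\delta_n}\Big\{|\mathbb P_n\xi v|+\Big|\mathbb P_n\,\xi\,\mathcal E_0\Big(\frac1{\Lambda(g^*+v)}-\frac1{\pi^*}\Big)\Big|\Big\}=o_P(\delta_n^2).\tag{18}
$$

*Step 2: the score equation.* Optimality over $\mathcal C_n$ gives
$$
\mathbb P_n(D-\hat\pi)(g-\hat g)\le0\qquad\text{for all }g\in\mathcal C_n.\tag{19}
$$
Taking $g=g^*$ yields
$$
\|\hat v\|_n^2/C\le\mathbb P_n(\hat\pi-\pi^*)\hat v\le\mathbb P_n\xi\hat v.
$$
If $\|\hat v\|_n>\delta_n$, then $v=\delta_n\hat v/\|\hat v\|_n$ lies in $\mathcal C_n-g^*$ and has $\mathbb P_n\xi v\ge\delta_n^2/C$. By (18), therefore, $\|\hat v\|_n\le\delta_n$ with probability tending to one.

Taking $g=g^*\pm(c/B)h$ in (19) yields
$$
(c/B)\,|\mathbb P_n(D-\hat\pi)h|\le\mathbb P_n(D-\hat\pi)\hat v\le\mathbb P_n\xi\hat v=o_P(n^{-1/2}).
$$
Replacing $h=\mathcal E_0/\pi^*$ by $\mathcal E_0/\hat\pi$ changes $\mathbb P_n(D-\hat\pi)h$ by at most the second term in (18) plus $C\|\hat v\|_n^2$. Hence
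$$
\mathbb P_n[D\mathcal E_0/\hat\pi]=\mathbb P_n\mathcal E_0+o_P(n^{-1/2}).\tag{20}
$$

*Step 3: the estimating function.* Let $Z_n(t)=\mathbb P_n[DL'(Y-\beta^*-t)/\hat\pi]$. Given $\{D_i,X_i\}$, Assumption 1 shows that
$$
\mathbb P_n\Big[D\{L'(Y-\beta^*)-\mathcal E_0\}\Big(\frac1{\hat\pi}-\frac1{\pi^*}\Big)\Big]
$$
has mean zero and variance at most $C\|\hat v\|_n^2/n$. Together with (20), this gives $Z_n(0)=\mathbb P_nS+o_P(n^{-1/2})$.

Fix $u$ and let $t=u/\sqrt n$. The increment $\Delta=L'(Y^*(1)-\beta^*)-L'(Y^*(1)-\beta^*-t)$ is bounded and has one sign. By Assumption 3, $\mathbb E[\Delta^2\mid X]\le C|t|$. Conditioning as before,
$$
Z_n(0)-Z_n(t)=\mathbb P_n[D(\mathcal E_0-\mathcal E_t)/\hat\pi]+O_P\big(\sqrt{|t|/n}\big)=Ht+o_P(n^{-1/2}).
$$
For the last equality, replace $\hat\pi$ by $\pi^*$ at a cost of at most $C|t|\|\hat v\|_n$, and apply Chebyshev's inequality. Therefore
$$
\sqrt n\,Z_n(u/\sqrt n)=\sqrt n\,\mathbb P_nS-Hu+o_P(1).
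$$
Since $Z_n$ is nonincreasing and $H$ is bounded, this holds uniformly over bounded $u$. The point $\hat\beta-\beta^*$ lies weakly to the right of every $t$ with $Z_n(t)>0$ and weakly to the left of every $t$ with $Z_n(t)<0$. As $\sqrt n\,\mathbb P_nS=O_P(1)$ and $H\ge1/C$, the expansion follows. ∎
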